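\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Bandit Learning on Hidden-Convex Losses via Particle Search:\\ Near-Optimal Regret without Smoothness or Hessian Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial bandit optimization of losses that are convex in an unknown system of coordinates. Barakat et al.\ \cite{barakat} proved an $\mathcal O(T^{3/4})$ expected regret bound when the change of variables is smooth and Hessian-compatible and the adversary is oblivious. They asked whether compatibility can be dropped, and whether the guarantees of bandit convex optimization can be reached. In every fixed dimension, we settle both questions up to logarithmic factors with one algorithm. From one loss value per round, it attains $\widetilde{\mathcal O}(\sqrt T)$ regret with high probability against an adaptive adversary, for all bounded convex hidden losses and \emph{every bi-Lipschitz} change of variables. Nothing is assumed differentiable. For dimension $d$ and distortion $\kappa$, the bound is $(\kappa d\log T)^{\mathcal O(d^6)}\sqrt T$. A lower bound of order $\min\{T,\kappa^{\Omega(d)}\sqrt T\}$ shows that polynomial dependence on $\kappa$ and exponential dependence on $d$ are unavoidable. The main tool is a localization method that uses only distances between decisions and never learns the hidden coordinates.
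\end{abstract}

\section{Introduction}

In bandit convex optimization, a learner sees one value of each loss and competes with the best fixed decision. The optimal regret is $\sqrt T$, up to logarithms and factors depending on the dimension \cite{bdkp,be,hazanli,ble}. Many objectives, however, are convex only after a nonlinear change of variables \cite{chen,fatkhullin}. One example is a convex function of the occupancy measure of a policy, where the change of variables depends on unknown transition probabilities \cite{zhang}. If the map were known, any convex algorithm could be run in the hidden coordinates. When it is unknown, the learner cannot even form the hidden midpoint of two decisions.

Ghai, Lu, and Hazan \cite{ghai} avoided this difficulty for maps under which online gradient descent (OGD) imitates mirror descent. Barakat, Kontogiannis, Pollatos, Panageas, and Varvitsiotis \cite{barakat} characterized these \emph{Hessian-compatible} maps. For them, they proved regret $\mathcal O(\sqrt T)$ with gradients and $\mathcal O(T^{3/4})$ with bandit feedback. They also showed that OGD can have linear regret for an incompatible map. They left open what other algorithms can do without compatibility, and whether the bandit bound can be brought to the convex rate and made to hold with high probability. Both problems are part of one question:
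\begin{quote}\centering\itshape
To obtain $\sqrt T$ regret from bandit feedback, must anything be assumed about the hidden coordinates beyond a bound on how much they distort distances?
\end{quote}
We show that, in fixed dimension and up to logarithms, nothing more is needed.

\subsection{Main contributions}

\begin{itemize}[leftmargin=*]
\item \textbf{Near-optimal bandit regret.} We prove an $\widetilde{\mathcal O}(\sqrt T)$ regret bound for every unknown bi-Lipschitz reparameterization (Theorem~\ref{thm:main}). This lowers the exponent $3/4$ of \cite{barakat} to the optimal $1/2$. It also removes Hessian compatibility, smoothness of the map, and smoothness and Lipschitz continuity of the losses. The bound holds with high probability against adaptive adversaries.

\item \textbf{Localization without coordinates.} We give a deterministic procedure that keeps a small population of decisions well spread inside a hidden convex body while an adversary cuts that body (Proposition~\ref{prop:search}). It never evaluates an old cut at a new point, which makes it usable when the loss changes in every round.

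\item \textbf{The price of unknown coordinates.} Every algorithm has regret of order at least $\min\{T,(\kappa/64)^{(d-1)/4}\sqrt T\}$ (Theorem~\ref{thm:lower}). So the polynomial dependence on $d$ of the convex case cannot extend to this class.
\end{itemize}

\subsection{Related Work}

\noindent\textbf{Hidden-convex optimization.} Stochastic minimization of a fixed hidden-convex objective is studied in \cite{chen,fatkhullin}. The online results \cite{ghai,barakat} build on the continuous-time equivalence of Amid and Warmuth \cite{amid}. Without compatibility, Lipschitz losses can still be handled by discretizing the domain as in \cite{kleinberg}. This ignores convexity and gives regret $\widetilde{\mathcal O}(T^{(d+1)/(d+2)})$. Cheng, Hatano, and Takimoto \cite{cheng} study a different nonconvex bandit model, with additive perturbations of convex losses under a global budget.

\smallskip\noindent\textbf{Bandit convex optimization.} The rate $T^{3/4}$ goes back to \cite{kleinberg,flaxman}. The rate $\widetilde{\mathcal O}(\sqrt T)$ was obtained nonconstructively in \cite{bdkp,be} and algorithmically in \cite{hazanli,ble}. Recent bounds place the dimension factor between $d^{4/3}$ \cite{rajaraman} and $d^{3/2}$ \cite{bakhtiari}, up to logarithms. The $\sqrt T$ algorithms build ellipsoids, kernels, or Gaussians in the convex coordinates, which are unavailable here. We borrow the outer scheme of Hazan and Li \cite{hazanli}: run a finite-armed bandit algorithm on a changing set of points, measure losses relative to the learner's own, and restart when the regret is negative. Such restarts also appear in \cite{ble}. Our finite-armed routine is Neu's implicit exploration \cite{neu} with fixed share \cite{herbster}.

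\smallskip\noindent\textbf{Population methods.} Replacing discarded points by offspring of survivors is the idea of ``go with the winners'' \cite{aldous}. Bertsimas and Vempala \cite{bertsimas} represent a localization set by samples, which they refresh using all past cuts. Our rule for choosing the scale of the offspring, and its analysis, appear to be new.

\section{Bandit Learning on Hidden-Convex Losses}

\noindent\textbf{Hidden-convex losses.} Let $\X,\Y\subset\R^d$ be compact and convex, and let $q:\X\to\Y$ be a bijection. The losses are $\ell_t=h_t\circ q$ with $h_t:\Y\to\R$ convex. The learner knows $\X$ and the horizon $T\ge2$. It knows neither $q$ nor $\Y$.

\smallskip\noindent\textbf{Feedback and regret.} In round $t$, the adversary chooses $h_t$, possibly using everything that happened in earlier rounds. The learner then draws $x_t\in\X$ with fresh randomness and observes only $\ell_t(x_t)$. Its regret is
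\[
R_T=\sum_{t=1}^T\ell_t(x_t)-\inf_{x\in\X}\sum_{t=1}^T\ell_t(x).
\]

\noindent\textbf{Additional notation.} Norms are Euclidean, $B(c,\rho)$ is a closed ball, and $B(\rho)=B(0,\rho)$. A \emph{$k$-disc} is a closed ball in a $k$-dimensional affine subspace. A \emph{$\rho$-net} of a set is a maximal $\rho$-separated subset. Every point of the set is within $\rho$ of the net. If the set lies in a $k$-disc of radius $r$, the net has at most $(1+2r/\rho)^k$ points. An \emph{$s$-cell} is a half-open cube of the standard grid of side $s$.

\section{Regret Analysis under Bandit Feedback}

\subsection{Assumptions}

The learner is given an integer $\kappa\ge1$ for which the following hold.

\begin{assumption}[Bounded distortion]\label{as:q}
For all $x,x'\in\X$, $\ \|x-x'\|/\kappa\le\|q(x)-q(x')\|\le\|x-x'\|$.
\end{assumption}

\begin{assumption}[Normalization]\label{as:norm}
The set $\X$ has diameter at most $1$ and contains a ball of radius $1/\kappa$. The losses take values in $[0,1]$.
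\end{assumption}

Rescaling $\Y$ does not change the problem, so Assumption~\ref{as:q} covers every bi-Lipschitz map. The bandit setting of \cite{barakat} is a special case: in their notation, rescale the domain and the losses and take $\kappa=\lceil\max\{G^2,D\}\rceil$.

\subsection{Regret Bound}

\begin{theorem}[Regret under bandit feedback]\label{thm:main}
Let Assumptions~\ref{as:q} and~\ref{as:norm} hold, let $\delta\in(0,1)$, and put $n=15d+\lceil\log_2T\rceil$. Against every adaptive adversary, the algorithm of Section~\ref{sec:alg} satisfies, with probability at least $1-\delta$,
\[
R_T\le(30\,\kappa\,n^d)^{20d^5}\sqrt{T\log(2/\delta)}.
\]
\end{theorem}

For fixed $d$ and $\kappa$, this is $\sqrt T$ times a power of $\log T$. The exponent $1/2$ is optimal already for linear losses and $q$ the identity. If $\kappa$ is unknown, running the algorithm with $n$ in place of $\kappa$ gives $\widetilde{\mathcal O}(\sqrt T)$ regret for each fixed bi-Lipschitz map once $T$ is large. The prefactor is very large. The theorem determines the rate in $T$, but for compatible maps and moderate horizons the bound of \cite{barakat} is smaller.

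\subsection{The Algorithm}\label{sec:alg}

The algorithm runs several copies of a deterministic search, with parameters
\[
W=n^d,\quad K=30\kappa W,\quad \lambda=K^{-4},\quad \gamma=K^{-12d},\quad \mu=K^{-20d^3},\quad Q_k=K^d\gamma^{-k}.
\]

\noindent\textbf{The particle search.} The search maintains a rooted tree with levels $0,\dots,d$. The nodes at level $d$ are points of $\X$ called \emph{particles}, each \emph{live} or \emph{dead}. Together they form the \emph{population}. Each node at a level $k\le d-1$ has a center in $\X$, and all nodes at that level share a radius $r_k$.

A \emph{fresh} node with center $c$ and radius $r$ is built as follows. At level $d-1$, its children are the points of a $\mu r$-net of $\X\cap B(c,r)$, all live. At a smaller level, it has one fresh child with the same center and radius. Initially the root is fresh, with any center and radius $K$.

Level $k\le d-1$ is \emph{wide} if the live particles below some single level-$k$ node meet more than $Q_k$ different $\gamma r_k$-cells.

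A \emph{zoom at level $k$} deletes all level-$k$ nodes with their subtrees. It replaces them by fresh nodes of radius $r_k/K$, centered at particles that were live just before. The centers are chosen by one of two rules.
\begin{itemize}[leftmargin=*]
\item \emph{Split}, used if $k\ge1$ and $r_k>\mu r_{k-1}$. Under each level-$(k-1)$ node, the new centers form an $r_k/K^3$-net of that node's live particles.
\item \emph{Recenter}, used otherwise. Each level-$k$ node with a live particle is replaced by one node, centered at any one of its live particles.
\end{itemize}
Thus a zoom replaces the whole population, and $r_0\ge\dots\ge r_{d-1}$ at all times.

The input to the search is a sequence of \emph{kills}, each turning one live particle dead. After each kill, the search repeats the following while some level is not wide. It takes the smallest such level $k$. If $r_k<\gamma/T$, it \emph{halts}. Otherwise it zooms at level $k$.

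\smallskip\noindent\textbf{The bandit algorithm.} Put
\[
N=nWK^{24d^5},\quad L=\log\frac{4nNT^2}{\delta},\quad \eta=\sqrt{\frac L{NT}},\quad \Delta=8\sqrt{NTL},\quad \Gamma=\Delta/\lambda .
\]
Time is divided into \emph{epochs}. An epoch starts a new copy of the search for each \emph{threshold} $\theta=2^i\Gamma$, $i=0,\dots,\lceil\log_2T\rceil$. A copy that halts is discarded. The epoch ends, and all copies are discarded, when the copy with threshold $\Gamma$ halts.

At most $N$ particles are created in an epoch (Lemma~\ref{lem:basic}). Let $a_{t,j}$ be the $j$th particle created in the current epoch if it is live in a running copy at the start of round $t$. Otherwise let $a_{t,j}$ be a fixed point of $\X$. A particle $y$ in the copy with threshold $\theta$ has \emph{probe rate} $p_y=\Gamma/(8N\theta)$. The rates of the live particles sum to at most $1/8$. Let $\omega_1$ be uniform on $\{1,\dots,N\}$. Round $t$ proceeds as follows.
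\begin{enumerate}[leftmargin=*]
\item Draw $\iota_t\sim\omega_t$. Independently draw a mode: \emph{learn} with probability $1/2$, \emph{probe $y$} with probability $p_y$ for each live particle $y$, and \emph{idle} otherwise.
\item Play $x_t=y$ if $y$ is probed, and $x_t=a_{t,\iota_t}$ in the other modes. Set $b_t=2\ell_t(x_t)\one\{\text{learn}\}$.
\item Set
\[
\hat\ell_{t,j}=\frac{b_t\one\{\iota_t=j\}}{\omega_{t,j}+2\eta},\qquad
\omega_{t+1,j}=\Bigl(1-\frac1T\Bigr)\frac{\omega_{t,j}e^{-\eta\hat\ell_{t,j}}}{\sum_i\omega_{t,i}e^{-\eta\hat\ell_{t,i}}}+\frac1{NT}.
\]
\item \emph{Flag} a live particle $y$ with threshold $\theta$ if some interval $J$ of rounds since its creation satisfies
\[
\hat S_J(y):=\sum_{s\in J}\Bigl(\frac{\ell_s(x_s)\one\{y\text{ is probed in round }s\}}{p_y}-b_s\Bigr)\ge\frac{5\theta}8 .
\]
In each copy, kill the flagged particles one at a time until none remains, the population is replaced, or the copy halts.
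\end{enumerate}
Apart from the construction of nets, a round takes a number of arithmetic operations polynomial in $N$. For fixed $d$ and $\kappa$, this is polylogarithmic in $T$.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

The complete proof is in Appendices~\ref{app:search} and~\ref{app:bandit}. A \emph{state} of the search is its tree at the start, after one kill, or after one zoom. Let $Z_\sigma$ be the image under $q$ of the live particles in state $\sigma$. For a comparator $u\in\Y$, define
\[
U=u+\tfrac1T(\Y-u),\qquad E_\sigma=\operatorname{conv}(Z_\sigma\cup U),\qquad A_\sigma=u+\lambda(E_\sigma-u).
\]
Call $\sigma$ \emph{safe for $u$} if $q$ maps no dead particle of its population into $A_\sigma$. These sets appear only in the analysis.

\begin{proposition}[Localization without coordinates]\label{prop:search}
If all states up to and including $\sigma$ are safe for $u$, then the search does not halt in $\sigma$, and $Z_\sigma\cap A_\sigma\ne\emptyset$.
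\end{proposition}

So some live particle is the hidden convex combination $(1-\lambda)u+\lambda e$ with $e\in E_\sigma$, although the search cannot form such combinations.

\smallskip\noindent\textbf{Why the search works.} The radius $r_k$ tracks the length of the $(k+1)$st longest axis of $E_\sigma$. Cell counts detect this length because bi-Lipschitz maps nearly preserve covering numbers. A zoom at level $k$ refines this axis and forgets all shorter ones. The radii therefore decrease lexicographically, which bounds the number of zooms by $W$.

The main difficulty is that recentering keeps one arbitrary survivor per node, so it might lose the region near $u$. We show that a survivor can drift only along the long axes, and only by a small fraction of their lengths. Moreover, a point deep inside $A_\sigma$ is close to a deep point of each relevant earlier body. The loss in depth is paid once per level of the tree, however many zooms occur.

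\smallskip\noindent\textbf{From localization to regret.} For an interval $J$ of rounds, define the convex functions
\[
S_J(z)=\sum_{t\in J}\bigl(h_t(z)-b_t\bigr),\qquad H_J(z)=\max_{J'\subseteq J}S_{J'}(z),
\]
where $J'$ ranges over subintervals, including the empty one. Live particles have $S_J\ge-\Delta$ by step~3 and $S_J\le\theta$ by step~4. Suppose that $H_I(u)\le\theta/4$ in an epoch $I$. Then all states are safe, and the convex combination above gives $S_J(u)\ge-\theta/32$ on every $J\subseteq I$. Choosing $\theta$ of the order of $H_I(u)$ shows that $u$ can gain only a fraction of what it loses on its worst interval. In a completed epoch $H_I(u)>\Gamma/4$, so $S_I(u)\ge\Gamma/8$, which pays for the probes. Only the last epoch is left unpaid.

\section{Discussion of the Bounded-Distortion Assumption~\ref{as:q}}

Theorem~\ref{thm:main} is polynomial in $\kappa$ and exponential in a power of $d$. Neither kind of dependence can be removed.

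\begin{theorem}[Lower bound for all algorithms]\label{thm:lower}
Let $d\ge2$, $\kappa\ge1024$, and $\X=B(1/2)$. For every algorithm and horizon $T$, there are a map $q$ and an oblivious sequence of hidden-convex losses satisfying Assumptions~\ref{as:q} and~\ref{as:norm} such that
\[
\E[R_T]\ge10^{-3}\min\bigl\{T,\ (\kappa/64)^{(d-1)/4}\sqrt T\bigr\}.
\]
\end{theorem}

\noindent\textbf{Proof sketch of Theorem~\ref{thm:lower}.} A bi-Lipschitz map can open a narrow cone into most of the ball. This produces a hidden-convex function that equals $\|x\|$ outside the cone and is negative along its axis. There are $\kappa^{\Omega(d)}$ disjoint cones, and they act as the arms of a bandit problem. Appendix~\ref{app:lower} gives the details.

\smallskip
For fixed $d\ge2$, the two theorems show that the minimax regret on the ball is $T^{1/2+o(1)}$ if and only if $\kappa=T^{o(1)}$. In particular, no sublinear bound holds uniformly over all homeomorphisms.

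\section{Conclusion and Future Work}

In fixed dimension, hiding convexity behind a map of bounded distortion costs only logarithmic factors in regret, even with bandit feedback and an adaptive adversary. The optimal power of $\kappa$ lies between order $d$ and order $d^5$, and we have not determined it. The maps in Theorem~\ref{thm:lower} are not differentiable at the origin, so that theorem does not address the dimension dependence under smoothness or compatibility. Our width test uses injectivity of $q$, so overparameterized models are not covered.

\appendix

\section{Proof of Proposition~\ref{prop:search}}\label{app:search}

Numerical inequalities below use $K\ge30\kappa(15d)^d$.

\subsection{Geometric lemmas}

For a compact set $A\subset\R^d$ and $0\le k\le d-1$, define the \emph{width}
\[
w_k(A)=\min_F\max_{z\in A}\operatorname{dist}(z,F),
\]
where $F$ ranges over $k$-dimensional affine subspaces. Widths are nonincreasing in $k$, monotone in $A$, homogeneous, and unchanged by translations and convex hulls. Also $w_k(A+B(\rho))\le w_k(A)+\rho$, and $w_k(A)\ge\rho$ if $A$ contains a $(k+1)$-disc of radius $\rho$.

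A point $z$ is \emph{$\eps$-deep} in a convex body $A$ if $z+\eps(A-A)\subseteq A$.

\begin{lemma}\label{lem:geo}
Let $A$ be a convex body.
\begin{enumerate}[label=(\roman*)]
\item $A$ has a $1/(2d)$-deep point.
\item An $\eps$-deep point is the center of a $(k+1)$-disc of radius $\eps w_k(A)/d$ consisting of $\eps/2$-deep points.
\item If $A'\subseteq A$ is a convex body and $w_k(A)\le Rw_k(A')$ for all $k$, then $A-A\subseteq(d^2R)^d(A'-A')$.
\item Let $D$ be a $k$-disc with center $z$ and radius $\rho$, where $1\le k\le d-1$. Let $\|y-z\|\le\rho/2$, and let $\bar y$ be the orthogonal projection of $y$ on the affine hull of $D$. Then $\|y-\bar y\|\le3w_k(D\cup\{y\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By John's theorem \cite{john}, $o+\mathcal E\subseteq A\subseteq o+d\mathcal E$ for a point $o$ and an ellipsoid $\mathcal E$ centered at the origin. Let its semi-axes be $s_0\ge\dots\ge s_{d-1}$. Then
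\[
s_k\le w_k(A)\le ds_k,\qquad 2\mathcal E\subseteq A-A\subseteq2d\mathcal E .
\]
The point $o$ gives (i). If $z$ is $\eps$-deep, every point of $z+\eps\mathcal E\subseteq z+\frac\eps2(A-A)$ is $\eps/2$-deep. This gives (ii).

For (iii), let $\mathcal E'$ be the corresponding ellipsoid of $A'$. Then $\mathcal E'\subseteq d\mathcal E$ and $ds_k\le d^2Rs_k'$. Apply a linear map taking $\mathcal E'$ to the unit ball. The image of $d\mathcal E$ has all semi-axes at least $1$, and their product is at most $(d^2R)^d$. Hence $d\mathcal E\subseteq(d^2R)^d\mathcal E'$, and (iii) follows.

For (iv), put $h=\|y-\bar y\|$. Both $h$ and $\|\bar y-z\|$ are at most $\rho/2$, so $D$ contains the $k$-disc of radius $h$ about $\bar y$. The cone over this disc with apex $y$ contains a $(k+1)$-disc of radius $h/(1+\sqrt2)$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $P\subseteq\X$ be finite and meet exactly $Q$ different $s$-cells.
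\begin{enumerate}[label=(\roman*)]
\item If a $j$-disc of radius $\rho$ lies in $P+B(s)$ or in $q(P)+B(s)$, then $Q\ge(\rho/(Ks))^j$.
\item If $P\subseteq B(c,2r)$ with $c\in\X$, $s=\gamma r$, and $Q\ge Q_k$, then $w_k(q(P))>\gamma r$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the disc is covered by $Q$ balls of radius $(1+\sqrt d)s\le Ks$. Compare $j$-dimensional volumes.

In (ii), suppose $w_k(q(P))\le s$. Then $q(P)$ lies within $s$ of a $k$-disc of radius $2r$, so it is covered by $(5/\gamma)^k$ balls of radius $2s$. The preimage of each ball has diameter at most $4\kappa s$ and meets at most $(6\kappa)^d$ cells. Thus $Q\le(30\kappa)^d\gamma^{-k}<Q_k$.
\end{proof}

\subsection{Properties that hold for every sequence of kills}

A level-$k$ node created by a zoom at level $k$ is a \emph{successor} of the old level-$k$ node below which its center lay. We extend this relation transitively. We write $r_k(\tau)$ for the radius in state $\tau$.

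\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*)]
\item Every particle that ever lies below a node with center $c$ and radius $r$, or below one of its successors, is within $2r$ of $c$.
\item If no zoom at a level smaller than $k$ occurs between states $\tau'\le\tau$, then $A_\tau\subseteq A_{\tau'}+B(4\lambda r_k(\tau'))$.
\item The search creates at most $W$ populations, each with at most $K^{24d^5}$ particles.
\item In every state $\tau$, the set $Z_\tau$ is nonempty and $w_j(Z_\tau)\ge\gamma r_j(\tau)/2$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $g=K/(K-1)$, so that $g^d\le2$. We prove the bound $g^{d-k}r$ at level $k$ by downward induction. Particles below the node itself are within $g^{d-k-1}r$ of $c$. For $k=d-1$ this holds by construction. For $k<d-1$ it holds because every child is the first child or a successor of it. A chain of successors has radii $r/K,r/K^2,\dots$, and each is centered at a particle of the previous node. Summing the geometric series gives the remaining factor $g$.

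(b) A live particle in $\tau$ lies below a level-$k$ node $v$ of state $\tau'$ or below a successor of $v$. A node without live particles never acquires any and has no successors, so $v$ has a live particle in $\tau'$. By (a), $Z_\tau\subseteq Z_{\tau'}+B(4r_k(\tau'))$. Take convex hulls with $U$ and scale about $u$.

(c) All radii are powers of $K$ in $[\gamma/(KT),K]$, so they take at most $n$ values. Each zoom decreases $(r_0,\dots,r_{d-1})$ lexicographically. Hence there are at most $n^d=W$ populations. By (a), a split gives a node at most $(1+4K^3/\mu)^d\le(K^4/\mu)^d$ children. The same bound holds at level $d-1$, and recentering never increases the number of children. So a population has at most $(K^4/\mu)^{d^2}\le K^{24d^5}$ particles.

(d) For $r\le K$, the set $\X\cap B(c,r)$ contains $c+\min\{r,1\}(\X-c)$, and hence a ball of radius $r/K^2$. By Lemma~\ref{lem:count}(i), the particles of a fresh node meet at least $(K^{-3}/\gamma)^d>Q_{d-1}$ cells of side $\gamma r$. So all levels are wide initially, and levels $k,\dots,d-1$ are wide after a zoom at level $k$. It follows that consecutive zooms occur at strictly decreasing levels, so at most $d$ zooms follow a kill.

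Just before a kill all levels are wide. Just after it, some node at each level $j$ still has live particles in at least $Q_j$ cells. In particular, live particles remain. By (a) and Lemma~\ref{lem:count}(ii), $w_j(Z)>\gamma r_j$ just after a kill and whenever level $j$ is wide.

It remains to treat a state reached from a kill by zooms at levels $k>j$ only. After such a zoom, every old live particle is within $5\mu r_j$ of a new particle. For a split, the old particle lies in the ball covered by the net of a new node. For a recentering, it is within $4r_k\le4\mu r_j$ of a new center, which is within $\mu r_j$ of a new particle. Therefore $w_j(Z)\ge(\gamma-5d\mu)r_j\ge\gamma r_j/2$.
\end{proof}

By (d), all the sets $E_\tau$ and $A_\tau$ are convex bodies.

\subsection{The main induction}

Assume that all states up to $\sigma$ are safe. We prove the following for every $\tau\le\sigma$ and every $k$:
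\begin{equation}\label{eq:narrow}
\text{if level $k$ is not wide in state $\tau$, then }\ w_k(E_\tau)\le r_k(\tau)/K^3 .
\end{equation}
By induction on $\sigma$, we may assume \eqref{eq:narrow} for all $\tau<\sigma$. Put $\eps_k=K^{-1-14d^2k}$.

\medskip\noindent\textbf{Step 1: The radii track the widths.} For all $\tau\le\sigma$ and all $j$,
\begin{equation}\label{eq:widths}
\gamma r_j(\tau)/2\le w_j(E_\tau)\le3r_j(\tau).
\end{equation}
The lower bound is Lemma~\ref{lem:basic}(d). If no zoom at a level at most $j$ has occurred, then $r_j=K$ and the upper bound is trivial. Otherwise let the last such zoom be made at level $i\le j$ from state $\tau'<\tau$. Then $r_j(\tau)=r_i(\tau')/K$, and the level-$j$ centers in $\tau$ were live particles in $\tau'$. Lemma~\ref{lem:basic}(a) and \eqref{eq:narrow} give $w_j(E_\tau)\le w_i(E_{\tau'})+2r_j(\tau)\le3r_j(\tau)$.

\medskip\noindent\textbf{Step 2: The root is close to $A_\sigma$.} If the root has center $c$ and radius $r_0$ in state $\sigma$, then
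\begin{equation}\label{eq:root}
A_\sigma\subseteq B(q(c),r_0/K).
\end{equation}
For the initial root this holds because $r_0/K=1$. Otherwise $c$ was live in the state $\tau'$ from which the root was last replaced. By \eqref{eq:narrow}, $\|q(c)-u\|\le2w_0(E_{\tau'})\le2r_0/K^2$. By \eqref{eq:widths}, $A_\sigma\subseteq B(u,6\lambda r_0)$. These two facts give \eqref{eq:root}.

\medskip\noindent\textbf{Step 3: Moving a deep point back in time.} \emph{Let $k\le d-2$ and $\tau'\le\tau\le\sigma$, with no zoom at a level at most $k$ between $\tau'$ and $\tau$. Put $\rho=r_{k+1}(\tau')$. Then every $\eps_k/2$-deep point $z$ of $A_\tau$ is within $\rho/K^3$ of an $\eps_{k+1}$-deep point of $A_{\tau'}$.}

Let $s=4\lambda\rho$, $A'=A_\tau+B(s)$, and $A=A_{\tau'}+B(2s)$. By Lemma~\ref{lem:basic}(b), $A'\subseteq A$. The radii $r_j\ge\rho$ with $j\le k$ are the same in both states. So \eqref{eq:widths} gives
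\begin{align*}
w_j(A)&\le11\lambda r_j, & w_j(A')&\ge\lambda\gamma r_j/2 &&(j\le k),\\
w_j(A)&\le w_{k+1}(A)\le11\lambda\rho, & w_j(A')&\ge s=4\lambda\rho &&(j>k).
\end{align*}
By Lemma~\ref{lem:geo}(iii), $A-A\subseteq V\bigl(A_\tau-A_\tau+B(2s)\bigr)$ with $V=(22d^2/\gamma)^d$.

Let $o$ be a $1/(2d)$-deep point of $A_{\tau'}$, and put $\alpha=\eps_k/(2V)$. Since $z,o\in A$,
\[
z+\alpha(z-o)\in z+\tfrac{\eps_k}2(A_\tau-A_\tau)+B(2s)\subseteq A_\tau+B(2s)\subseteq A_{\tau'}+B(3s).
\]
Choose $p\in A_{\tau'}$ within $3s$ of $z+\alpha(z-o)$. The point $(p+\alpha o)/(1+\alpha)$ is within $3s\le\rho/K^3$ of $z$. By convexity, its depth in $A_{\tau'}$ is at least $\frac{\alpha}{2d(1+\alpha)}\ge\frac{\eps_k}{8dV}\ge\eps_{k+1}$, because $8dV\le K^{14d^2}$.

\medskip\noindent\textbf{Step 4: Deep points are close to live particles.} \emph{Let $v$ be a node at level $k\le d-1$ in a state $\tau\le\sigma$, with center $c$ and radius $r$. Let $z$ be $\eps$-deep in $A_\tau$, where $\eps\ge\eps_k$. Suppose $\|z-q(c)\|\le\beta r$, where $1/K\le\beta\le(k+2)/K$. Then the following hold in state $\tau$.}
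\begin{enumerate}[label=(\Alph*)]
\item \emph{If $k\le d-2$, there are a child of $v$, with center $c'$ and radius $r'$, and an $\eps/2$-deep point $z'$ of $A_\tau$ such that $\|z'-q(c')\|\le\beta r'$ and $\|z'-z\|\le3\mu r$.}
\item \emph{There is a live particle $y$ below $v$ with $q(y)\in A_\tau$ and $\|q(y)-z\|\le3(d-k)\mu r$.}
\end{enumerate}

We use downward induction on $k$, for all $\tau\le\sigma$ at once. The parameters satisfy $\eps_{d-1}\lambda\gamma/(2d)\ge K\mu$. By Lemma~\ref{lem:geo}(ii) and \eqref{eq:widths}, $z$ is therefore the center of a $(k+1)$-disc $D$ of radius $K\mu r$ whose points are $\eps/2$-deep in $A_\tau$.

Let $k=d-1$. Since $\kappa\beta\le1$, we have $q^{-1}(z)\in B(c,r)$. So some particle $y$ of $v$ has $\|q(y)-z\|\le\mu r$. Here $D$ is a full-dimensional ball, so $q(y)\in D\subseteq A_\tau$. By safety, $y$ is live. This proves (B).

Now let $k\le d-2$. Statement (B) follows from (A) and from (B) at level $k+1$, so we prove (A). Up to state $\tau$, the children of $v$ have passed through generations $i=0,\dots,m$, with radii $\rho_i=r/K^i$. For $i<m$, generation $i$ was replaced by a zoom at level $k+1$, made from a state $\tau_i<\tau$. No zoom at a level at most $k$ has occurred since $v$ was created.

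We construct a child $v_i$ in each generation, with center $c_i$, and a point $z_i\in D$ such that
\begin{equation}\label{eq:gen}
\|z_i-q(c_i)\|\le\beta\rho_i,\qquad\|z_i-z\|\le3\mu r .
\end{equation}
The case $i=m$ is (A). Start with the first child, for which $c_0=c$, and with $z_0=z$.

Suppose $v_i$ and $z_i$ are given and $i<m$. By Step~3, some $\eps_{k+1}$-deep point of $A_{\tau_i}$ is within $\rho_i/K^3$ of $z_i$. This point is within $(k+3)\rho_i/K$ of $q(c_i)$. By (B) at level $k+1$, in state $\tau_i$ the node $v_i$ has a live particle $y$ with
\[
\|q(y)-z_i\|\le\rho_i/K^3+3d\mu\rho_i\le2\rho_i/K^3 .
\]

\emph{Split case, $\rho_i>\mu r$.} Some new child $v_{i+1}$ has its center within $\rho_i/K^3$ of $y$. Keep $z_{i+1}=z_i$. Then \eqref{eq:gen} holds for $i+1$, because $3\rho_i/K^3\le\rho_{i+1}/K$.

\emph{Recenter case, $\rho_i\le\mu r$.} Since $v_i$ has a live particle, it is replaced by a node $v_{i+1}$ with $q(c_{i+1})\in E_{\tau_i}$. Let $i_0\le i$ be the first generation with $\rho_{i_0}\le\mu r$. All earlier steps were splits, so $z_{i_0}=z$. All later steps were recenterings, so $v_{i+1}$ is a successor of $v_{i_0}$. Lemma~\ref{lem:basic}(a) gives
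\[
\|q(c_{i+1})-z\|\le(2+\beta)\rho_{i_0}\le3\mu r .
\]
Let $z_{i+1}$ be the projection of $q(c_{i+1})$ on the affine hull of $D$. Then $\|z_{i+1}-z\|\le3\mu r$, so $z_{i+1}\in D$. By Lemma~\ref{lem:basic}(b), $D\subseteq A_\tau\subseteq E_{\tau_i}+B(4\lambda\rho_i)$. Level $k+1$ is not wide in $\tau_i$, so Lemma~\ref{lem:geo}(iv) and \eqref{eq:narrow} give
\[
\|q(c_{i+1})-z_{i+1}\|\le3\bigl(w_{k+1}(E_{\tau_i})+4\lambda\rho_i\bigr)\le6\rho_i/K^3\le\rho_{i+1}/K .
\]
Thus \eqref{eq:gen} holds for $i+1$, and (A) is proved.

\medskip\noindent\textbf{Step 5: Closing the induction.} Suppose $w_k(E_\sigma)>r/K^3$, where $r=r_k(\sigma)$. We show that level $k$ is wide.

Take a $1/(2d)$-deep point of $A_\sigma$. By \eqref{eq:root}, we can apply (A) $k$ times, starting at the root, with $\beta=1/K$. We obtain a level-$k$ node $v$ with center $c$, and a point $z$ within $r/K$ of $q(c)$ of depth at least $2^{-k}/(2d)\ge2/K$.

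Since $w_k(A_\sigma)>r/K^7$, Lemma~\ref{lem:geo}(ii) gives a $(k+1)$-disc of radius $r/K^9$ about $z$ whose points are $1/K$-deep. They are all within $2r/K$ of $q(c)$. By (B), each is within $3d\mu r\le\gamma r$ of the image of a live particle of $v$. By Lemma~\ref{lem:count}(i), the number of $\gamma r$-cells met by these particles is at least
\[
(K^{-10}/\gamma)^{k+1}\ge K^{2d}\gamma^{-k}>Q_k .
\]
So level $k$ is wide, and \eqref{eq:narrow} holds in state $\sigma$.

\medskip\noindent\textbf{End of Proof of Proposition~\ref{prop:search}.} Statement (B), applied to the root and a $1/(2d)$-deep point, gives $Z_\sigma\cap A_\sigma\ne\emptyset$. Lemma~\ref{lem:basic}(d) in the initial state gives $w_k(\Y)\ge\gamma$, so $w_k(E_\sigma)\ge w_k(U)\ge\gamma/T$. By \eqref{eq:narrow}, any level that is not wide has $r_k\ge\gamma/T$. Hence the search does not halt.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:bandit}

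We show that $R_T\le\Gamma$ with probability at least $1-\delta$. This suffices: $N\le K^{24d^5+2}$ and $L\le K^{4d^5}\log(2/\delta)$, so
\[
\Gamma=8K^4\sqrt{NTL}\le K^{20d^5}\sqrt{T\log(2/\delta)}.
\]
If $NL>T$, then $R_T\le T\le\Gamma$. So assume $NL\le T$.

\subsection{The good event}

The \emph{lifetime} $J_y$ of a particle $y$ is the interval of rounds at whose start it is live in a running copy.

\begin{lemma}\label{lem:good}
With probability at least $1-\delta$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $S_J(q(y))\ge-\Delta$ for every particle $y$ and interval $J\subseteq J_y$.
\item $|\hat S_J(y)-S_J(q(y))|\le\theta/8$ for every particle $y$ with threshold $\theta$ and interval $J\subseteq J_y$.
\item $\sum_{t=1}^T(\ell_t(x_t)-b_t)\le\Delta+\sum_yp_yS_{J_y}(q(y))$, where $y$ ranges over all particles.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\E_t$ for expectation given the past and $h_t$.

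(i) We follow \cite{neu}. Let $\xi=\eta b_t\one\{\iota_t=j\}/\omega_{t,j}$. Since $b_t\le2$, we have $\eta\hat\ell_{t,j}\le\xi/(1+\xi)\le\log(1+\xi)$. Hence $\E_te^{\eta\hat\ell_{t,j}}\le1+\eta\ell_t(a_{t,j})\le e^{\eta\ell_t(a_{t,j})}$. By Markov's inequality, outside an event of probability $NT^2e^{-L}$,
\begin{equation}\label{eq:ix}
\sum_{t\in J}\hat\ell_{t,j}\le\sum_{t\in J}\ell_t(a_{t,j})+L/\eta\qquad\text{for all $j$ and all intervals $J$.}
\end{equation}
We have $\sum_i\omega_{t,i}\hat\ell_{t,i}=b_t-2\eta\sum_i\hat\ell_{t,i}$ and $\omega_{t,i}\hat\ell_{t,i}\le2$. Using $\log x\le x-1$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the update gives
\[
\log\frac{\omega_{t+1,j}}{\omega_{t,j}}\ge-\frac2T+\eta(b_t-\hat\ell_{t,j})-3\eta^2\sum_i\hat\ell_{t,i}.
\]
Sum over $J$. All weights lie in $[1/(NT),1]$, and $\log(NT)+2\le L$. With \eqref{eq:ix}, we obtain
\[
\sum_{t\in J}\bigl(b_t-\ell_t(a_{t,j})\bigr)\le\frac{2L}\eta+3\eta N\Bigl(T+\frac L\eta\Bigr)\le\Delta .
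\]
A particle keeps one index $j$ throughout its lifetime, so (i) follows.

(ii) We use Freedman's inequality \cite{freedman} in the following form. A sum of martingale differences bounded by $b$, with total conditional variance at most $v$, exceeds $\sqrt{2vL}+bL$ in absolute value with probability at most $2e^{-L}$.

Fix an index $j$, a threshold $\theta$, and an interval $J$, and put $p=\Gamma/(8N\theta)$. If $a_{t,j}$ is a live particle $y$ with threshold $\theta$, take the difference $\ell_t(y)(\one\{y\text{ is probed}\}/p-1)$. Otherwise take zero. We may use $b=1/p$ and $v=T/p$. Since $\theta\ge\Gamma$ and $NL\le T$, the deviation is at most
\[
4\sqrt{NTL\theta/\Gamma}+8NL\theta/\Gamma\le12\,\theta\sqrt{NTL}/\Gamma\le\theta/8 .
\]
The union bound over $j$, $\theta$, and $J$ costs $2nNT^2e^{-L}$.

(iii) Sum over the particles live in round $t$, and let $\bar b_t=\sum_j\omega_{t,j}\ell_t(a_{t,j})=\E_tb_t$. Then $\E_t\ell_t(x_t)=\bar b_t+\sum_yp_y(\ell_t(y)-\bar b_t)$. Hence
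\[
\ell_t(x_t)-b_t-\sum_yp_y(\ell_t(y)-b_t)
\]
is a martingale difference whose conditional range has length at most $3$. By the Azuma--Hoeffding inequality, its sum is at most $3\sqrt{TL/2}\le\Delta$, outside an event of probability $e^{-L}$.

The three failure probabilities sum to at most $4nNT^2e^{-L}=\delta$.
\end{proof}

From now on we work on this event. The rest of the argument is deterministic and holds for all $u\in\Y$ simultaneously.

A particle is unflagged before the last round of its lifetime, and one round increases $H$ by at most $1$. So Lemma~\ref{lem:good}(ii) gives, for every particle $y$ with threshold $\theta$,
\begin{equation}\label{eq:life}
H_{J_y}(q(y))\le3\theta/4+1\le\theta,\qquad\text{and}\qquad H_{J_y}(q(y))\ge\theta/2\ \text{ if $y$ is killed.}
\end{equation}

\subsection{Regret within an epoch}

\begin{lemma}\label{lem:epoch}
Let $I$ be an epoch, possibly the unfinished last one. Let $\theta$ be a threshold with $H_I(u)\le\theta/4$. Then the copy with threshold $\theta$ does not halt in $I$, and $S_J(u)\ge-\theta/32$ for every interval $J\subseteq I$.
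\end{lemma}

\begin{proof}
For $z\in U$, convexity and boundedness give $h_t(z)\le h_t(u)+1/T$. Hence $H_I\le\theta/4+1\le\theta$ on $U$.

We first check that every state of the copy is safe for $u$. The initial state and the states reached by a zoom have no dead particles. Let $\sigma$ be reached by a kill in round $t$, and let $P$ be the interval of rounds from the creation of its population through $t$. The lifetime of each live particle contains $P$. By \eqref{eq:life} and convexity, $H_P\le\theta$ on $E_\sigma$, and therefore
\[
H_P\le\theta/4+\lambda\theta<\theta/2\qquad\text{on }A_\sigma .
\]
A dead particle $y$ of this population has $J_y\subseteq P$, so $H_P(q(y))\ge\theta/2$. Thus $\sigma$ is safe. By Proposition~\ref{prop:search}, the copy does not halt.

Next let $J\subseteq I$ be an interval throughout which the copy uses one population. Let $\sigma$ be the state at the start of the last round of $J$. The lifetimes of its live particles contain $J$, so $S_J\le\theta$ on $E_\sigma$. Proposition~\ref{prop:search} gives a live particle $y$ with $q(y)=(1-\lambda)u+\lambda e$ and $e\in E_\sigma$. By Lemma~\ref{lem:good}(i),
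\[
-\lambda\theta\le-\Delta\le S_J(q(y))\le(1-\lambda)S_J(u)+\lambda\theta .
\]
Hence $S_J(u)\ge-4\lambda\theta$. By Lemma~\ref{lem:basic}(c), any subinterval of $I$ splits into at most $W$ such intervals, and $4W\lambda\le1/32$.
\end{proof}

\noindent\textbf{End of Proof of Theorem~\ref{thm:main}.} Fix an epoch $I$ and put $H=H_I(u)\le T$. The largest threshold is at least $4T$. Let $\theta$ be the smallest threshold with $\theta\ge4H$, so that $\theta\le\max\{8H,\Gamma\}$. Split $I$ into an interval attaining $H$ and the two intervals on either side of it. Lemma~\ref{lem:epoch} gives
\[
S_I(u)\ge H-\theta/16\ge H-\max\{H/2,\ \Gamma/16\}.
\]
Thus $S_I(u)\ge-\Gamma/16$ in every epoch. In a completed epoch, the copy with threshold $\Gamma$ has halted. Lemma~\ref{lem:epoch} then forces $H>\Gamma/4$, so $S_I(u)\ge\Gamma/8$.

By \eqref{eq:life}, each particle contributes at most $p_y\theta=\Gamma/(8N)$ to the sum in Lemma~\ref{lem:good}(iii). So each epoch contributes at most $\Gamma/8$. If $m$ epochs are completed, then
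\[
\sum_{t=1}^T\bigl(\ell_t(x_t)-h_t(u)\bigr)
=\sum_{t=1}^T\bigl(\ell_t(x_t)-b_t\bigr)-\sum_IS_I(u)
\le\Delta+\frac{(m+1)\Gamma}8-\frac{m\Gamma}8+\frac\Gamma{16}\le\Gamma .
\]
Taking the supremum over $u\in\Y$ finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\textbf{Step 1: Opening a narrow cone.} Let $a=\sqrt\kappa\ge32$, and fix a unit vector $v$. Use stereographic coordinates $\xi\in\R^{d-1}\cup\{\infty\}$ on the unit sphere, in which a point at angle $\alpha$ from $v$ has $\|\xi\|=\tan(\alpha/2)$. The Euclidean distance between two points of the sphere is
\[
\frac{2\|\xi-\xi'\|}{\sqrt{(1+\|\xi\|^2)(1+\|\xi'\|^2)}} .
\]
So the bijection $\Phi_v:\xi\mapsto a\xi$ multiplies distances by factors in $[1/a,a]$.

Define $\psi_v(re)=r\Phi_v(e)$ for unit vectors $e$ and $0\le r\le1/2$. Since $\|re-r'e'\|^2=(r-r')^2+rr'\|e-e'\|^2$, the bijection $\psi_v:\X\to\X$ also multiplies distances by factors in $[1/a,a]$. Hence $q_v=\psi_v/a$ satisfies Assumption~\ref{as:q}, with $\Y=\X/a$.

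Define
\[
f_v(x)=\max\bigl\{\langle e,\psi_v(x)\rangle:\ \|e\|=1,\ \angle(e,v)\ge2\pi/3\bigr\}.
\]
This is a convex function of $q_v(x)$, with $|f_v|\le1/2$ and $f_v(v/2)=-1/4$. Let $C_v=\{x\ne0:\angle(x,v)<4/a\}$. If $\alpha\ge4/a$, then $a\tan(\alpha/2)\ge2>\tan(\pi/3)$, so $\Phi_v$ sends angle $\alpha$ beyond $2\pi/3$. Therefore $f_v(x)=f_0(x):=\|x\|$ outside $C_v$.

\medskip\noindent\textbf{Step 2: Many disjoint cones.} Take a maximal set of directions with pairwise angles at least $8/a$, and let $m$ be its size. The corresponding cones are disjoint, and the caps of angle $8/a$ cover the sphere. A cap of angle $\phi\le\pi/2$ has normalized measure at most $\frac12\sin^{d-1}\phi$. Hence $m\ge2(a/8)^{d-1}\ge8$.

\medskip\noindent\textbf{Step 3: Hiding the cone.} Let $\eps=\min\{1,\sqrt{m/T}\}/(16\pi)$. Let $\zeta_t$ be independent with density $\varphi^2$, where $\varphi(s)=2\cos(2\pi s)\one\{|s|\le1/4\}$. Let $\mathbb P_v$ be the law of the interaction under the losses
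\[
\ell_t=\tfrac12+\eps f_v+\zeta_t ,
\]
and define $\mathbb P_0$ likewise using $f_0$. These losses are oblivious, hidden-convex, and take values in $[0,1]$.

Let $T_v$ be the number of plays in $C_v$. Choose one of the $m$ directions with $\E_0T_v\le T/m$, and put $j=\lfloor4T/m\rfloor\le T/2$. By Markov's inequality, $\mathbb P_0(T_v>j)\le1/4$.

Let $\mathbb P'$ be the law when the first $j$ plays in $C_v$ are answered using $f_v$, and all other plays using $f_0$. The event $\{T_v>j\}$ is decided before the next play in $C_v$ is answered, so $\mathbb P'(T_v>j)=\mathbb P_v(T_v>j)$.

Since $\|\varphi'\|_2^2=4\pi^2$, shifting the noise by at most $\eps$ leaves a Hellinger affinity of at least $1-2\pi^2\eps^2$. Along every history, the conditional laws of the observations under $\mathbb P_0$ and $\mathbb P'$ differ in at most $j$ rounds. By backward induction on the rounds, the affinity of $\mathbb P_0$ and $\mathbb P'$ is at least $(1-2\pi^2\eps^2)^j\ge1-2\pi^2\eps^2j$. Their total variation distance is therefore at most $2\pi\eps\sqrt j\le1/4$. It follows that $\mathbb P_v(T_v\le T/2)\ge1/2$.

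Against a minimizer of $f_v$, every play has nonnegative regret, and every play outside $C_v$ has regret at least $\eps/4$. Thus
\[
\E_v[R_T]\ge\frac{\eps T}{16}=\frac{\min\{T,\sqrt{mT}\}}{256\pi}.
\]
Finally, $\sqrt m\ge(\kappa/64)^{(d-1)/4}$, and some fixed realization of $(\zeta_t)$ gives at least this expected regret.\qed

\end{document}
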